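# Optimal communication theorems for split equality mixed equilibrium problems with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**
The data of a split equality mixed equilibrium problem are divided between two agents. We determine how accurately the agents can solve it with $M$ alternating messages when local computation is free and the dimension $d$ of the coupling space is large. Suppose that some solution satisfies $\|Ax^*\|\le R$. Alternating projections with a momentum step after every message then reduce the coupling error $\|Ax-By\|$ to $R/M$, up to an arbitrarily small loss, with one vector per message. For fixed $M$, no deterministic or randomized protocol improves this worst-case error by a fixed factor unless its messages have length exponential in $d$. The lower bound uses no oracle model and no linear span assumption. As an application, we remove the structural assumption from three known lower bounds for minimizing a sum of two convex functions held by different machines. For strongly convex functions with condition number $\kappa$, in high dimension and with subexponential messages, the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per message of Peaceman–Rachford splitting cannot be improved.

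**MSC:** 47J25; 68Q11; 90C25; 90C60

**Keywords:** split equality mixed equilibrium problems; communication complexity; alternating projections; distributed convex minimization

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. We write $P_D$ for the metric projection onto a closed convex set $D$, and $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$.

The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Moudafi [2] introduced its symmetric form, the split equality problem:

$$\text{find } x^*\in C,\ y^*\in Q \text{ such that } Ax^*=By^*. \tag{1.1}$$

Such problems arise in domain decomposition [3] and in games, where two agents control $x$ and $y$ and interact only through $H_3$.

Ma, Wang, Chang and Duan [4] gave each agent an equilibrium problem and a fixed point constraint. For $F:C\times C\to\mathbb R$ and $\phi:C\to\mathbb R\cup\{+\infty\}$, put

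$$MEP(F,\phi)=\{x\in C\cap\operatorname{dom}\phi:\ F(x,u)+\phi(u)-\phi(x)\ge0,\ \forall u\in C\},$$

and define $MEP(G,\varphi)\subset Q$ in the same way.

**Definition 1.1** Given $T:H_1\to H_1$ and $S:H_2\to H_2$, let
$$\Gamma_1=\operatorname{Fix}(T)\cap MEP(F,\phi),\qquad \Gamma_2=\operatorname{Fix}(S)\cap MEP(G,\varphi).$$
The split equality mixed equilibrium problem with fixed point constraints is to

$$\text{find } x^*\in\Gamma_1,\ y^*\in\Gamma_2 \text{ such that } Ax^*=By^*. \tag{1.2}$$

Extending a scheme of Moudafi and Al-Shemas [5], the authors of [4] studied the iteration

$$\begin{cases}
x_{n+1}=\alpha_nx_n'+(1-\alpha_n)T\bigl(x_n'-\rho_nA^*(Ax_n'-By_n')\bigr);\\
y_{n+1}=\alpha_ny_n'+(1-\alpha_n)S\bigl(y_n'+\rho_nB^*(Ax_n'-By_n')\bigr),
\end{cases} \tag{1.3}$$

where $x_n'$ and $y_n'$ are the images of $x_n$ and $y_n$ under the resolvents of the two equilibrium problems. They obtained weak convergence, and strong convergence when $T$ and $S$ are semi-compact.

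The attraction of (1.3) is that each agent works with its own data and receives only one vector of $H_3$ per step. This raises the question of how many exchanges the problem itself requires. We use the standard two-party model.

**Definition 1.2** Let $H_3=\mathbb R^d$ and $R>0$ be known to both agents. Agent 1 holds $(C,F,\phi,T,A)$ and agent 2 holds $(Q,G,\varphi,S,B)$. The problem is *admissible* if it satisfies the assumptions of Section 2 and has a solution with $\|Ax^*\|\le R$.

In an *$(M,b)$-protocol* the agents alternately send $M$ messages of $b$ bits each, agent 1 first. Each message is an arbitrary function of the sender's data, the earlier messages and a shared random seed. At the end, agent 1 outputs $x\in\Gamma_1$ and agent 2 outputs $y\in\Gamma_2$. The *error* is $\|Ax-By\|$.

**Remark 1.3** (1) Any $N$ rounds of simultaneous messages can be simulated by $N+1$ alternating messages of twice the length. Thus the model covers (1.3) and its inertial, hybrid and higher-order variants whenever the transmitted numbers have finite precision.

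(2) Some bound on the messages is necessary, since a single exact real number can encode a closed convex subset of $\mathbb R^d$.

Known accelerated methods give errors of order $R/M$. In our count, FISTA [6] gives about $4R/M$, and the anchored Douglas–Rachford method [7, 8] gives about $2R/M$.

Lower bounds for such methods are usually proved in an oracle model, or for iterates lying in the span of previously computed vectors; see [9, 10] and, for recent examples, [11, 12]. The closest work is that of Arjevani and Shamir [13]. They allow unlimited local computation and show that minimizing a sum of convex functions to accuracy $\varepsilon$ takes a number of rounds of order $1/\varepsilon$, $1/\sqrt\varepsilon$ and $\sqrt\kappa\log(1/\varepsilon)$ in the Lipschitz, smooth and smooth strongly convex cases. These bounds require the iterates to obey a structural assumption of span type. Without it, they treat a single round.

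Other results impose no such assumption but bound the total number of bits [14–17]. Those bounds are polynomial in $d$, so they do not apply to messages longer than a fixed power of $d$. Assadi, Karpov and Zhang [18] use pointer chasing to obtain a trade-off between rounds and bits for exact linear programming in the plane.

In this paper we find the optimal error, including its constant. For fixed $M$, let $d\to\infty$ with $b/d\to\infty$ and $(\ln b)/d\to0$. We prove that the least worst-case expected error of an $(M,b)$-protocol on admissible problems tends to exactly $R/M$. The upper bound comes from an inertial alternating projection algorithm, which works in any Hilbert space. The lower bound already holds for two polytopes with $A=B=I$. As applications, we treat the usual special cases of (1.2), and we prove the three bounds of [13] quoted above for all protocols with subexponential messages, in sufficiently high dimension.

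The proofs draw on several known ideas. The momentum step and the comparison point in Theorem 3.1 are in the style of Nesterov's method [9], and the scalar chain behind our examples is the one used in [9, 13]. The pointer chasing bound goes back to Nisan and Wigderson [19]; see also [20]. Exponentially large families of almost orthogonal vectors were used for other convex problems by Feldman [21]. Our construction encodes each pointer map as a convex hull, in such a way that the error grows only by a factor close to 1 at each link.

## 2 Preliminaries

Throughout, $[n]=\{1,\dots,n\}$. We assume that $T,S$ are nonexpansive and that $\phi,\varphi$ are proper, lower semicontinuous and convex. The bifunction $F$, and likewise $G$, satisfies the following conditions for all $x,y,z\in C$:

(A1) $F(x,x)=0$;
(A2) $F(x,y)+F(y,x)\le0$;
(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

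These assumptions are used only through the next lemma.

**Lemma 2.1** ([22, 23]) *The sets $\Gamma_1$ and $\Gamma_2$ are closed and convex.*

Indeed, fixed point sets of nonexpansive mappings are closed and convex. By Minty's lemma, $MEP(F,\phi)$ is the intersection over $u\in C$ of the closed convex sets $\{x\in C:F(u,x)+\phi(x)\le\phi(u)\}$.

**Lemma 2.2** ([23]) *If $D$ is a closed convex subset of a Hilbert space and $c\in D$, then $\|2P_Ds-s-c\|\le\|s-c\|$ for every $s$.*

**Lemma 2.3** (1) *A ball of radius $r$ in $\mathbb R^d$ has a $\vartheta$-net with at most $(1+2r/\vartheta)^d$ points.*

(2) *If $\mu>0$, $n\ge2$ and $m\ge4\mu^{-2}\ln n$, then there are unit vectors $v_1,\dots,v_n\in\mathbb R^m$ with $|\langle v_i,v_j\rangle|\le\mu$ for $i\ne j$.*

Part (1) is the usual volume estimate. For (2), take independent uniform vectors in $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, the probability of failure is at most $n(n-1)e^{-m\mu^2/2}<1$.

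For a random element $\xi$ of $[n]$, let $\tau(\xi|Z)\in[0,1]$ be the total variation distance between the conditional law of $\xi$ given $Z$ and the uniform law.

**Lemma 2.4** ([24]) *Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[n]$, and let the random variable $Z$ take at most $e^h$ values. Then*
$$\frac1n\sum_{i=1}^n\mathbb E\,\tau(\xi_i|Z)\le\sqrt{\frac h{2n}}.$$

This follows from the inequalities of Pinsker and Jensen, because independence gives $\sum_iI(\xi_i;Z)\le I(\xi_1,\dots,\xi_n;Z)\le h$ for the mutual information.

The last lemma is a version of the pointer chasing bound [19, 20]. We include the standard information-theoretic proof for the form that we need.

**Lemma 2.5** *Let $p_1\in[n]$ and $\pi_2,\dots,\pi_K:[n]\to[n]$ be independent and uniformly random, and put $p_\ell=\pi_\ell(p_{\ell-1})$. Agent 1 holds the maps $\pi_\ell$ with $\ell$ even. Agent 2 holds $p_1$ and the maps with $\ell$ odd. They alternately send $K$ deterministic messages of $b$ bits, agent 1 first.*

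*Let $\ell\le K$. Let $J\subset[n]$ have at most $k$ elements and be determined by the first $\ell$ messages and the input of the sender of message $\ell$. Then*
$$\mathbb P(p_\ell\in J)\le\frac kn+\sqrt{\frac{K^3(b+\ln n)}{2n}}.$$

*Proof* For $t\ge2$, append $p_{t-1}$ to message $t$. This is possible: for $t=2$ the sender holds $p_1$, and for $t>2$ the sender holds $\pi_{t-1}$ and has just been told $p_{t-2}$. Let $Z_t$ be the list of the first $t$ enlarged messages. It takes at most $e^h$ values, where $h=K(b+\ln n)$.

Each value of $Z_t$ amounts to one condition on the first input and one condition on the second. Hence the inputs are independent given $Z_t$, and a message does not change the conditional law of its receiver's input.

Put $\delta_t=\mathbb E\,\tau(p_t|Z_t)$. Then $\delta_1=0$. For $t\ge2$, the receiver of message $t$ holds $\pi_t$, so
$$\tau(p_t|Z_t)=g(Z_{t-1},p_{t-1}),\qquad\text{where } g(Z_{t-1},i)=\tau(\pi_t(i)|Z_{t-1})\in[0,1].$$
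Replacing the conditional law of $p_{t-1}$ given $Z_{t-1}$ by the uniform law changes the expectation by at most $\delta_{t-1}$. Lemma 2.4 therefore gives
$$\delta_t\le\delta_{t-1}+\frac1n\sum_{i=1}^n\mathbb E\,g(Z_{t-1},i)\le\delta_{t-1}+\sqrt{\frac h{2n}}.$$

Given $Z_\ell$, the pointer $p_\ell$ depends only on the receiver's input and $J$ only on the sender's. They are thus conditionally independent, and $\mathbb P(p_\ell\in J)\le k/n+\delta_\ell$. □

## 3 Main results

**Theorem 3.1** *Suppose that problem (1.2) has a solution. Let $X$ and $Y$ be the closures of $A(\Gamma_1)$ and $B(\Gamma_2)$. Put $D_t=X$ for even $t$ and $D_t=Y$ for odd $t$, and define*

$$\begin{cases}
u_{-1}=u_0=P_X0;\\
u_{t+1}=P_{D_{t+1}}\Bigl(u_t+\dfrac t{t+2}(u_t-u_{t-1})\Bigr), & \forall t\ge0.
\end{cases} \tag{3.1}$$

*Then the following statements hold.*

(I) *For every $z\in X\cap Y$ and $M\ge1$, we have $\operatorname{dist}(u_{M-1},D_M)\le\|z\|/M$.*

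(II) *The sequence $\{u_t\}$ converges weakly to a point of $X\cap Y$. If $C$ and $Q$ are bounded, this point equals $Ax^*=By^*$ for a solution of (1.2).*

(III) *If $H_3=\mathbb R^d$, $\eta\in(0,1]$ and $b\ge d\log_2(13M^2/\eta)$, then there is a deterministic $(M,b)$-protocol with error at most $(1+\eta)R/M$ on every admissible problem.*

*Proof* By Lemma 2.1, $X$ and $Y$ are closed and convex. Agent 1 computes the terms with even index and agent 2 those with odd index.

We allow for rounding from the start. Suppose that $u_t$ is transmitted as $u_t+e_t$ with $\|e_t\|\le\vartheta$, and that the receiver, who knows $u_{t-1}$ exactly when $t\ge1$, computes
$$u_{t+1}=P_{D_{t+1}}s_t,\qquad s_t=\frac{2(t+1)}{t+2}(u_t+e_t)-\frac t{t+2}u_{t-1}.$$
For $\vartheta=0$ this is (3.1).

Fix $z\in X\cap Y$ and put
$$w_t=(t+1)u_t-tu_{t-1},\qquad c_t=\frac{tu_{t-1}+2z}{t+2}.$$
Then $c_t\in D_{t+1}$ by convexity, and direct substitution gives
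$$\begin{aligned}
s_t-c_t&=\frac2{t+2}\bigl(w_t-z+(t+1)e_t\bigr),\\
2u_{t+1}-s_t-c_t&=\frac2{t+2}\bigl(w_{t+1}-z-(t+1)e_t\bigr).
\end{aligned}$$
Lemma 2.2 yields
$$\|w_{t+1}-z\|\le\|w_t-z\|+2(t+1)\vartheta. \tag{3.2}$$
Since $\|w_0-z\|=\|P_X0-z\|\le\|z\|$, it follows that
$$\|w_t-z\|\le\|z\|+t(t+1)\vartheta. \tag{3.3}$$

The point $((M-1)u_{M-2}+z)/M$ belongs to $D_M$, and it differs from $u_{M-1}$ by $(w_{M-1}-z)/M$. Hence
$$\operatorname{dist}(u_{M-1},D_M)\le\frac{\|z\|}M+(M-1)\vartheta. \tag{3.4}$$
Taking $\vartheta=0$ proves conclusion (I).

Next we prove conclusion (II), again with $\vartheta=0$. By telescoping,
$$u_t=\frac{w_0+\dots+w_t}{t+1}. \tag{3.5}$$
So $\{u_t\}$ is bounded and $u_t-u_{t-1}=(w_t-u_t)/t\to0$. Every weak cluster point therefore lies in $X\cap Y$.

Let $z,z'$ be two weak cluster points. By (3.2), both $\|w_t-z\|$ and $\|w_t-z'\|$ converge, so $\langle w_t,z-z'\rangle$ converges. By (3.5), so does $\langle u_t,z-z'\rangle$. This forces $z=z'$. If $C$ and $Q$ are bounded, then $A(\Gamma_1)$ and $B(\Gamma_2)$ are weakly compact, hence equal to $X$ and $Y$.

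Finally we prove conclusion (III). Take $z=Ax^*$ with $\|z\|\le R$, and let $\vartheta=\eta R/(2M^2)$. The agents fix a $\vartheta$-net of the ball of radius $3R$. By Lemma 2.3(1), it can be chosen with at most $(13M^2/\eta)^d\le2^b$ points. The messages are nearest net points to $u_0,\dots,u_{M-1}$. Induction using (3.3) and (3.5) gives $\|u_t\|\le3R$ for $t<M$, so that $\|e_t\|\le\vartheta$.

The last sender knows $u_{M-1}$, and the last receiver computes $P_{D_M}(u_{M-1}+e_{M-1})$. By (3.4), these two points are at distance at most $R/M+M\vartheta$. Each agent outputs a point of its set $\Gamma_i$ whose image is within $\eta R/(4M)$ of its own point. The error is then at most $(1+\eta)R/M$. □

The projections in (3.1) are local problems, whose cost is not counted here. The bound involves neither $\|A\|$ nor $\|B\|$. We claim only weak convergence in (II); for the related method FISTA, strong convergence is known to fail [25].

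The next theorem shows that the constant 1 in (I) is optimal among all protocols.

**Theorem 3.2** *Let $M,b\ge1$ be integers, $R>0$, $\mu\in(0,1/4]$ and $\gamma\in(0,1)$. Assume that*
$$d\ge\frac{30M}{\mu^2}\ln\frac{2bM}{\gamma\mu}. \tag{3.6}$$
*For every $(M,b)$-protocol there is an admissible problem with the following properties.*

(I) *$H_1=H_2=H_3=\mathbb R^d$, $A=B=T=S=I$, the functions $F,G,\phi,\varphi$ vanish, and $C,Q$ are intersecting polytopes in the ball of radius $R$ about the origin.*

(II) *With probability at least $1-\gamma$, the output of the last sender lies at distance at least $(1-2\mu)^MR/M$ from the other agent's polytope. In particular, the error is at least $(1-2\mu)^MR/M$.*

*Proof* We construct a random problem with $K$ layers, where $K$ is any integer for which (3.6) holds with $K$ in place of $M$. The present theorem uses $K=M$, and Section 4 also uses $K=2M$.

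*Step 1. The polytopes.* Put
$$N=\frac{2bK}{\gamma\mu}\ge8,\qquad n=\lceil N^6\rceil,\qquad m=\lceil28\mu^{-2}\ln N\rceil.$$
Then $m\ge4\mu^{-2}\ln n$ and $Km\le d$. We regard $(\mathbb R^m)^K$ as a coordinate subspace of $\mathbb R^d$. Choose $v_1,\dots,v_n$ by Lemma 2.3(2), and let $V=\operatorname{conv}\{0,v_1,\dots,v_n\}$. For $\pi:[n]\to[n]$, define
$$L(\pi)=\operatorname{conv}\bigl(\{(0,0)\}\cup\{(v_j,v_{\pi(j)}):j\in[n]\}\bigr).$$
With the random inputs of Lemma 2.5, set
$$\begin{aligned}
\mathcal C&=\{x\in V^K:\ (x_{\ell-1},x_\ell)\in L(\pi_\ell)\text{ for even }\ell\le K\},\\
\mathcal Q&=\{x\in V^K:\ x_1=v_{p_1},\ (x_{\ell-1},x_\ell)\in L(\pi_\ell)\text{ for odd }\ell,\ 3\le\ell\le K\}.
\end{aligned}$$
The set $\mathcal C$ depends only on the input of agent 1, and $\mathcal Q$ only on that of agent 2. Both lie in the ball of radius $\sqrt K$, and both contain $(v_{p_1},\dots,v_{p_K})$. For $x\in(\mathbb R^m)^K$, write
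$$a_\ell(x)=\langle x_\ell,v_{p_\ell}\rangle.$$

*Step 2. One link.* Suppose that $(x_{\ell-1},x_\ell)\in L(\pi_\ell)$. Write this pair as $\sum_j\lambda_j(v_j,v_{\pi_\ell(j)})$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$, and let $\lambda=\lambda_{p_{\ell-1}}$. Distinct vectors $v_j$ have inner product at most $\mu$, and all inner products are at least $-\mu$. Hence
$$a_{\ell-1}(x)\le\lambda+\mu(1-\lambda),\qquad a_\ell(x)\ge\lambda-\mu(1-\lambda).$$
This does not require $\pi_\ell$ to be injective. Since $(1+\mu)/(1-\mu)\le1/(1-2\mu)$, we obtain
$$1-a_\ell(x)\le\frac{1-a_{\ell-1}(x)}{1-2\mu},\qquad a_{\ell-1}(x)-a_\ell(x)\le2\mu. \tag{3.7}$$

*Step 3. The hidden layer.* Fix the seed and consider $K$ messages of $b$ bits. Let $\ell\le K$, and let $x\in V^K$ be computed by the sender of message $\ell$ from its input and the first $\ell$ messages. We claim that
$$\mathbb P\bigl(a_\ell(x)>2\mu\bigr)\le\gamma. \tag{3.8}$$

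Write $x_\ell=\sum_j\lambda_jv_j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. Then $\langle x_\ell,v_j\rangle\le\lambda_j+\mu$, so the set $J=\{j:\langle x_\ell,v_j\rangle>2\mu\}$ has at most $1/\mu$ elements. Both $b$ and $\ln n$ are at most $\sqrt n$. Lemma 2.5 gives
$$\mathbb P(p_\ell\in J)\le\frac1{n\mu}+\Bigl(\frac{K^3}{\sqrt n}\Bigr)^{1/2}\le\frac\gamma2+\Bigl(\frac KN\Bigr)^{3/2}\le\gamma,$$
which proves (3.8).

*Step 4. The distance estimate.* Now let $K=M$, and take any $x\in\mathcal C$ and $y\in\mathcal Q$. Put $x^{(\ell)}=y$ for odd $\ell$ and $x^{(\ell)}=x$ for even $\ell$. Define
$$\sigma_\ell=1-a_\ell(x^{(\ell)}),\qquad\sigma_\ell'=1-a_\ell(x^{(\ell+1)}).$$
We have $\sigma_1=0$ and $\sigma_\ell'\le\sigma_\ell+\|x_\ell-y_\ell\|$. For $\ell<M$, (3.7) applied to $x^{(\ell+1)}$ gives $\sigma_{\ell+1}\le\sigma_\ell'/(1-2\mu)$. Induction and the Cauchy–Schwarz inequality yield
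$$(1-2\mu)^{M-1}\sigma_M'\le\sum_{\ell=1}^M\|x_\ell-y_\ell\|\le\sqrt M\,\|x-y\|. \tag{3.9}$$

Run the protocol on $C=RM^{-1/2}\mathcal C$ and $Q=RM^{-1/2}\mathcal Q$, with the remaining data as in (I). The point $x^{(M+1)}$ lies in the polytope of the last sender. Take it to be that agent's output, multiplied by $M^{1/2}/R$. By (3.8), $\sigma_M'\ge1-2\mu$ with probability at least $1-\gamma$. On this event, (3.9) holds for every point of the other polytope and gives $\|x-y\|\ge(1-2\mu)^MM^{-1/2}$. Multiplying by $RM^{-1/2}$ gives the bound in (II).

This holds for each value of the seed, with probability taken over a finite family of problems. Averaging over the seed shows that some problem in the family satisfies (II). □

Allowing outputs outside $\Gamma_1$ and $\Gamma_2$ does not help. Each agent can project its own output, so the same lower bound holds for $\operatorname{dist}(x,\Gamma_1)+\operatorname{dist}(y,\Gamma_2)+\|Ax-By\|$.

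Combining the two theorems gives the exact error.

**Corollary 3.3** *Fix $M\ge1$ and $R>0$.*

(I) *Let $\eta\in(0,1/2]$ and*
$$b\le\frac{\eta^2}{4M^2}\exp\Bigl(\frac{\eta^2d}{120M^3}\Bigr).$$
*Then every $(M,b)$-protocol has, on some admissible problem, error at least $(1-\eta)R/M$ with probability at least $1-\eta$.*

(II) *Let $E(M,b,d)$ be the infimum, over $(M,b)$-protocols, of the worst expected error on admissible problems. If $d\to\infty$, $b/d\to\infty$ and $(\ln b)/d\to0$, then*
$$E(M,b,d)\to\frac RM.$$

*Proof* For (I), apply Theorem 3.2 with $\mu=\eta/(2M)$ and $\gamma=\eta$, noting that $(1-\eta/M)^M\ge1-\eta$. By (I) and Theorem 3.1(III), for every $\eta\in(0,1/2]$ we eventually have
$$(1-\eta)^2R/M\le E(M,b,d)\le(1+\eta)R/M.$$
This proves (II). □

Larger values of $\mu$ give a bound for high accuracy in a given dimension.

**Corollary 3.4** *Let $d\ge2$, $s\ge1$, $b\le d^s$ and $0<\varepsilon\le d^{-2}$, and put $d_0=d/(150s\ln d)$. Suppose that an $(M,b)$-protocol has error less than $\varepsilon R$ with probability greater than $1/2$ on every admissible problem. Then*
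$$M\ge\min\Bigl\{\frac{d_0}{16},\ \Bigl(\frac{d_0\ln^2(1/\varepsilon)}{36}\Bigr)^{1/3}\Bigr\}.$$

*Proof* Assume that $M\le d_0/16$. Take $\gamma=1/2$ and $\mu=\sqrt{M/d_0}\in[d^{-1/2},1/4]$. Then $2bM/(\gamma\mu)\le d^{5s}$, so (3.6) holds. Since $1-2\mu\ge e^{-3\mu}$, Theorem 3.2 gives
$$\ln(1/\varepsilon)\le\ln M+3M^{3/2}d_0^{-1/2}.$$
As $\ln M\le\ln d\le\frac12\ln(1/\varepsilon)$, the claim follows. □

We do not determine the optimal number of messages in the regime of Corollary 3.4.

## 4 Applications

### 4.1 Application to variational inequality and feasibility problems

Let $T=I$ and $S=I$ in (1.2). If $F(x,u)=\langle B_1x,u-x\rangle$ and $G(y,v)=\langle B_2y,v-y\rangle$ with $B_1,B_2$ continuous and monotone, we obtain the split equality mixed variational inequality problem. If $F=G=0$, we obtain the split equality convex minimization problem of [4]. If also $\phi=\varphi=0$, we obtain (1.1), and the further choice $B=I$ gives the split feasibility problem.

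**Theorem 4.1** *Corollaries 3.3 and 3.4 remain true when the admissible problems are restricted to any one of these four classes.*

*Proof* Each class consists of problems of the form (1.2), so Theorem 3.1 applies. Each also contains all the problems constructed in Theorem 3.2. □

### 4.2 Application to distributed convex minimization

We now consider the coupled problem
$$\text{minimize } f_1(x)+f_2(y)\ \text{ subject to } x=y\in\mathbb R^d, \tag{4.1}$$
where agent $i$ holds the convex function $f_i$. Messages are exchanged as in Definition 1.2, and the last receiver outputs a point $\hat x\in\mathbb R^d$. Put $f=f_1+f_2$.

**Theorem 4.2** *Let $M\ge1$, $R>0$, $\eta\in(0,1/2]$ and $\kappa>1$, and put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There is $c=c(M,\eta,\kappa)>0$ with the following property. If $\ln(2b)\le cd$, then for every $(M,b)$-protocol each of the classes below contains a pair $f_1,f_2$ for which the stated inequality holds with probability at least $1-\eta$.*

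(I) *Convex $1$-Lipschitz functions whose sum has a minimizer of norm at most $R$:*
$$f(\hat x)-\min f\ge\frac{(1-\eta)R}{M+1}.$$

(II) *Convex functions with $1$-Lipschitz gradients whose sum has a minimizer of norm at most $R$:*
$$f(\hat x)-\min f\ge\frac{(1-\eta)^2R^2}{4(M+1)^2}.$$

(III) *$1$-strongly convex functions with $\kappa$-Lipschitz gradients whose sum has a minimizer $x^*\ne0$:*
$$\|\hat x-x^*\|\ge\tfrac13q^M\|x^*\|.$$

*Proof* For fixed $K,\mu,\gamma$, condition (3.6) with $K$ in place of $M$ follows from $\ln(2b)\le cd$ when $c$ is small enough. All choices of these parameters below depend only on $M,\eta,\kappa$.

We first prove (I) and (II). Give the agents the distance functions of $C$ and $Q$ in case (I), and half their squares in case (II). Let the last receiver send a dummy message and output the projection of $\hat x$ onto its own polytope. Theorem 3.2 with $M+1$ messages, $\mu=\eta/(2M+2)$ and $\gamma=\eta$ gives intersecting polytopes for which
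$$\operatorname{dist}(\hat x,C)+\operatorname{dist}(\hat x,Q)\ge\frac{(1-\eta)R}{M+1}$$
with probability at least $1-\eta$. Since $\min f=0$, both conclusions follow.

Next we prove (III). Use Steps 1–3 of Theorem 3.2 with $K=2M$, $\gamma=\eta/K$ and a small $\mu$ to be chosen. Put $\beta=\kappa-1$ and
$$f_1=\tfrac\beta2\operatorname{dist}^2(\cdot,\mathcal C)+\tfrac12\|\cdot\|^2,\qquad f_2=\tfrac\beta2\operatorname{dist}^2(\cdot,\mathcal Q)+\tfrac12\|\cdot\|^2.$$
These functions belong to the required class. The set $V^K$ contains $\mathcal C$, $\mathcal Q$ and $0$, so projecting onto it does not increase $f$. Hence $x^*\in V^K$, and we may assume that $\hat x\in V^K$.

We compare $f$ with the function
$$h(a)=\frac\beta2(1-a_1)_+^2+\frac\beta4\sum_{\ell=2}^K(a_{\ell-1}-a_\ell)_+^2+\|a\|^2,\qquad a\in\mathbb R^K.$$
Let $\omega=-\ln q$, so that $\cosh\omega=1+2/\beta$. The vector
$$a_\ell^*=\theta\cosh\bigl(\omega(K+\tfrac12-\ell)\bigr),\qquad\theta>0,$$
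is positive and decreasing, and it satisfies $\partial_\ell h(a^*)=0$ for $2\le\ell\le K$. The remaining equation is
$$\beta a_1^*+\tfrac\beta2(a_1^*-a_2^*)+2a_1^*=\beta.$$
It determines $\theta$ and gives $a_1^*<1$. Thus $a^*$ minimizes $h$ and depends only on $M$ and $\kappa$. The formula also shows that $a_{\ell+1}^*\ge qa_\ell^*$.

Put $\bar x=(a_\ell^*v_{p_\ell})_{\ell\le K}$. We obtain a point of $\mathcal C$ from $\bar x$ by replacing the two coefficients of each linked pair by their mean. The same operation, with the first coefficient replaced by 1, gives a point of $\mathcal Q$. Therefore
$$f(\bar x)\le h(a^*). \tag{4.2}$$

For a bound in the other direction, let $x\in V^K$ and $a=(a_\ell(x))_{\ell\le K}$. Applying the second inequality of (3.7) to $P_{\mathcal C}x$ and $P_{\mathcal Q}x$ gives
$$\operatorname{dist}^2(x,\mathcal C)+\operatorname{dist}^2(x,\mathcal Q)\ge(1-a_1)^2+\frac12\sum_{\ell=2}^K(a_{\ell-1}-a_\ell-2\mu)_+^2.$$
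We have $|a_\ell|\le1$, and $(t-2\mu)_+^2\ge t_+^2-8\mu$ for $t\le2$. Strong convexity gives $h(a)\ge h(a^*)+\|a-a^*\|^2$. Hence
$$f(x)\ge h(a)+\|x\|^2-\|a\|^2-2\beta K\mu\ge h(a^*)+\|x-\bar x\|^2-2\beta K\mu.$$
Taking $x=x^*$ and using (4.2), we obtain
$$\|x^*-\bar x\|\le\sqrt{2\beta K\mu}. \tag{4.3}$$

Fix the seed, pad the protocol to $K$ messages, and let $\Lambda=\{M+1,M+3,\dots\}\cap[K]$. The agent who outputs $\hat x$ is the sender of every message with index in $\Lambda$. By (3.8), with probability at least $1-\eta$ we have $a_\ell(\hat x)\le2\mu$ for all $\ell\in\Lambda$. Since $a^*$ is decreasing and $a_{\ell+M}^*\ge q^Ma_\ell^*$,
$$\sum_{\ell\in\Lambda}(a_\ell^*)^2\ge\frac12\sum_{\ell=M+1}^{2M}(a_\ell^*)^2\ge\frac{q^{2M}}2\sum_{\ell=1}^M(a_\ell^*)^2\ge\frac{q^{2M}}4\|a^*\|^2.$$
On this event, (4.3) gives
$$\|\hat x-x^*\|\ge\tfrac12q^M\|a^*\|-2\mu\sqrt K-\sqrt{2\beta K\mu}.$$

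By (4.3), $\|x^*\|$ also differs from $\|a^*\|$ by at most $\sqrt{2\beta K\mu}$. So for sufficiently small $\mu$, depending only on $M$ and $\kappa$, we have $x^*\ne0$ and $\|\hat x-x^*\|\ge\frac13q^M\|x^*\|$. Averaging over the seed completes the proof. □

**Remark 4.3** The rate $q$ in (III) is attained with one exact vector per message. Let $r=\kappa^{-1/2}$. For functions in this class, the mappings $U_i=2\operatorname{prox}_{rf_i}-I$ are $q$-Lipschitz [26]. They carry the two points $x^*+r\nabla f_1(x^*)$ and $x^*+r\nabla f_2(x^*)$ to each other: $U_1$ maps the first to the second, and $U_2$ maps the second to the first.

Start at $r\nabla f_1(0)$, apply $U_1$ and $U_2$ alternately, and let the last receiver apply its proximal mapping. This is Peaceman–Rachford splitting, and after $M$ messages it gives
$$\|\hat x-x^*\|\le(1+\sqrt\kappa)\,q^M\|x^*\|.$$
By Theorem 4.2(III), messages of subexponential length cannot improve the base $q$ uniformly in the dimension.
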